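\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\cgk}{C_{\mathrm{GK}}}
\newcommand{\lib}{L^*_{\mathrm{IB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\triangleq}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Separability of Information Measures\\ from the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Xu and Zheng on computing information measures from sufficient statistics. A single chain-rule identity yields the invariance of Wyner's common information, of G\'acs--K\"orner common information, and of the information bottleneck, together with the Markov structure of the optimizers. Sufficiency enters these three arguments only through the fact that it preserves mutual information, and none of them requires factoring a joint distribution. The spectral formula for G\'acs--K\"orner common information follows from one conditional expectation.
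\end{abstract}

\section{Introduction}
An information measure $\theta(X,Y)$ of high-dimensional data is often estimated by extracting features $S=s(X)$ and $T=t(Y)$ and evaluating $\theta(S,T)$. Xu and Zheng \cite{xu2025} proved that this substitution is exact when the features are sufficient statistics. Their three theorems concern Wyner's common information \cite{wyner}, G\'acs--K\"orner common information \cite{gk}, and the information bottleneck \cite{ib}. For the first and third, they replace a given auxiliary variable by an averaged one, and verify long Markov chains by factoring joint distributions. For the second, they expand a quadratic form in singular functions and appeal to the minimal sufficiency of these functions.

Several parts of these results have other proofs. Tyagi \cite[Sec.~VI]{tyagi} had shown that both common informations are invariant under sufficient statistics. Kumar, Li, and El~Gamal \cite{kle} obtained the analogous invariance of common entropy from a data processing inequality, a method that also applies to Wyner's quantity. For the bottleneck, the reduction of $X$ to $S$ was observed by Harremo\"es and Tishby \cite{ht}. Armstrong \cite{armstrong} recently proved that reduction on standard Borel spaces, including the description of the optimizers, by averaging encoders over the fibers of $s$.

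In this paper, we prove all three theorems of \cite{xu2025} in full, starting from one observation. For every auxiliary variable $W$,
\begin{equation}
I(X;Y)+I(W;Y|X)=I(W;Y)+I(X;Y|W),
\label{eq:two}
\end{equation}
because both sides equal $I(W,X;Y)$. The same equation holds for $(S,T)$, and sufficiency says that its first term has the same value. Subtracting the two equations leaves an identity among nonnegative quantities. The Markov relations needed for each theorem are then obtained by noting that a sum of such quantities vanishes.

\section{Preliminaries and Notations}
As in \cite{xu2025}, alphabets are finite and $P_X,P_Y$ are strictly positive. The relation $A-B-C$ means $I(A;C|B)=0$, and $A-B-C-D$ means that $A-B-C$ and $(A,B)-C-D$.

We use the chain rule and the nonnegativity of conditional mutual information \cite[Ch.~2]{cover}. In particular, if $V$ is a function of $Z$, then
\begin{equation}
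I(W;Z)=I(W;V)+I(W;Z|V).
\label{eq:fn}
\end{equation}
The conditional version of \eqref{eq:fn} shows that $I(A;B|C)$ cannot increase when $A$ or $B$ is replaced by a function of itself.

\subsection{Modal Decomposition}
Write the density ratio as
\begin{equation}
r(x,y)\defeq\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}
=\sum_{i=0}^K\sigma_i f_i^*(x)g_i^*(y).
\label{eq:md}
\end{equation}
Here $\sigma_0=1$, $f_0^*=g_0^*=1$, and the remaining terms form a singular value decomposition of $r-1$, with $\sigma_1\geq\dots\geq\sigma_K>0$; see \cite{huang}. The families $(f_i^*)_{i=0}^K$ and $(g_i^*)_{i=0}^K$ are orthonormal under $P_X$ and $P_Y$, respectively. The index $0$ can be included because $r-1$ has mean zero in each argument.

\subsection{Sufficiency}
\begin{definition}
The features $S=s(X)$ and $T=t(Y)$ are \emph{sufficient} if $X-S-Y$ and $X-T-Y$.
\end{definition}

The hypothesis is also written as $X-S-T-Y$ in \cite{xu2025}. That chain contains both relations above, so our proofs cover either formulation.

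\section{Main Results}
From now on, $S$ and $T$ are sufficient unless stated otherwise. The statements in this section are those of \cite[Sec.~III]{xu2025}, and the theorems keep their original numbers. All proofs are in Section~\ref{sec:proofs}.

\subsection{Mutual Information and $f$-Information}
For convex $f$ on $[0,\infty)$ with $f(1)=0$, let
\[
I_f(X;Y)\defeq\sum_{x,y}P_X(x)P_Y(y)f(r(x,y)).
\]

\begin{proposition}
\label{prop:mi}
We have $I(X;Y)=I(S;T)$ and, more generally, $I_f(X;Y)=I_f(S;T)$.
\end{proposition}

Only the first equality, which also appears in \cite{james}, is needed for the theorems.

\subsection{Common Information}
\subsubsection{Wyner's Common Information}
Let
\begin{equation}
C(X,Y)\defeq\min_{W\colon X-W-Y}I(W;X,Y).
\label{eq:wyner}
\end{equation}

\begin{theorem}
\label{thm:wyner}
The equality $C(X,Y)=C(S,T)$ holds, and every minimizer in \eqref{eq:wyner} obeys $W-(S,T)-(X,Y)$.
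\end{theorem}

\subsubsection{G\'acs--K\"orner Common Information}
Call $Z$ a \emph{common variable} of $(X,Y)$ if $Z=f(X)=g(Y)$ almost surely for some functions $f,g$. Then $\cgk(X,Y)$ is the largest entropy of a common variable.

\begin{theorem}
\label{thm:gk}
Let $k\geq0$ be the largest index in \eqref{eq:md} with $\sigma_k=1$. Then
\[
\cgk(X,Y)=\cgk(S,T)=H(f_0^*(X),\dots,f_k^*(X)).
\]
\end{theorem}

\subsection{Information Bottleneck}
Call $U$ an \emph{encoding} for $(X,Y)$ if $U-X-Y$. Its \emph{rate} is $I(U;X)$ and its \emph{relevance} is $I(U;Y)$. With $U$ ranging over encodings, set
\begin{align}
\vartheta_{X,Y}(R)&\defeq\max_{U\colon I(U;X)\leq R}I(U;Y),\notag\\
\lib(X,Y;\beta)&\defeq\min_U\,[I(U;X)-\beta I(U;Y)].
\label{eq:ib}
\end{align}

\begin{theorem}
\label{thm:ib}
For every $R\geq0$ and $\beta>0$,
\[
\vartheta_{X,Y}(R)=\vartheta_{S,T}(R),\quad
\lib(X,Y;\beta)=\lib(S,T;\beta).
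\]
Every minimizer in \eqref{eq:ib} obeys $U-S-X-Y$.
\end{theorem}

\section{Discussions}
The main work in the proofs of Theorems~\ref{thm:wyner} and~\ref{thm:ib} is to transfer Markov constraints, and the relevance, between data and features. Lemma~\ref{lem:id} below does this for both problems, and for $X$ and $Y$ at once. Together with the equality $I(X;Y)=I(S;T)$, it replaces Proposition~1 and Lemmas~2--5 of \cite{xu2025}. On finite alphabets, it also replaces the two factorizations of joint laws used in \cite{armstrong}. Minimal sufficiency is no longer needed for Theorem~\ref{thm:gk}.

The shortest earlier route we know to the equality in Theorem~\ref{thm:wyner} is to apply data processing, in the manner of \cite{kle}, along $S-X-Y-T$ and back along $X-S-T-Y$. The return step needs a data processing inequality for $C$ under random maps, whose proof couples $W$ with those maps and checks that conditional independence survives. Here that step is one substitution in Lemma~\ref{lem:id}.

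Our contribution is the reduction to this lemma; its ingredients are known. Equation \eqref{eq:two} is the expansion in the textbook proof of the data processing inequality \cite[Thm.~2.8.1]{cover}. Following the information quantities of one fixed auxiliary variable is the viewpoint of the region of tension \cite{pp} and of the mutual information region \cite[Prop.~2]{le}. Lemma~\ref{lem:id} can be read as an exact form, for sufficient statistics, of monotonicity properties of those regions. Identifying optimizers by a vanishing excess cost follows \cite{xu2025,armstrong}. The first paragraph of the proof of Theorem~\ref{thm:gk} is essentially Tyagi's argument \cite{tyagi}, and the connection between common variables and unit singular values is classical \cite{witsenhausen}. The argument for $f$-information is that of \cite{xu2025}, included for completeness.

\section{Proofs}
\label{sec:proofs}
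The three theorems share the following lemma, which we prove right after Proposition~\ref{prop:mi}.

\begin{lemma}
\label{lem:id}
Let $W$ be any variable jointly distributed with $(X,Y)$, and put $\delta\defeq I(X;Y|W)-I(S;T|W)$. Then $\delta\geq0$ and
\begin{equation}
I(W;Y|X)=I(W;T|S)+I(W;Y|T)+\delta.
\label{eq:a}
\end{equation}
Equivalently,
\begin{equation}
I(W;X,Y|S,T)=I(W;X|S)+I(W;Y|T)+\delta.
\label{eq:b}
\end{equation}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:mi}}
Two applications of \eqref{eq:fn} give
\[
I(X;Y)=I(S;T)+I(S;Y|T)+I(X;Y|S).
\]
By sufficiency, $I(X;Y|S)=0$ and $I(S;Y|T)\leq I(X;Y|T)=0$. This proves the first equality.

For the second, write
\[
r(x,y)=\frac{P_{Y|X}(y|x)}{P_Y(y)}=\frac{P_{X|Y}(x|y)}{P_X(x)}.
\]
By sufficiency, $r$ depends on $x$ only through $s(x)$ and on $y$ only through $t(y)$, so it is constant on each cell $s^{-1}(a)\times t^{-1}(b)$. Summing $P_{X,Y}=rP_XP_Y$ over the cell identifies the constant as $P_{S,T}(a,b)/(P_S(a)P_T(b))$. Grouping the terms of $I_f(X;Y)$ by cells gives $I_f(S;T)$.\hfill\IEEEQED

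\subsection{Proof of Lemma~\ref{lem:id}}
We have $\delta\geq0$ because $S$ is a function of $X$ and $T$ is a function of $Y$. Expanding $I(W,X;Y)$ and $I(W,S;T)$ in two ways each,
\begin{align*}
I(X;Y)+I(W;Y|X)&=I(W;Y)+I(X;Y|W),\\
I(S;T)+I(W;T|S)&=I(W;T)+I(S;T|W).
\end{align*}
Subtract, using $I(X;Y)=I(S;T)$ and \eqref{eq:fn}, to obtain \eqref{eq:a}. Form \eqref{eq:b} is equivalent because, by \eqref{eq:fn} and the chain rule,
\begin{align*}
I(W;X,Y|S,T)&=I(W;X,Y)-I(W;S,T)\\
&=I(W;X|S)\\
&\qquad+I(W;Y|X)-I(W;T|S).
\end{align*}
This proves the lemma.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:wyner}}
If $X-W-Y$, then $S-W-T$ since $\delta\geq0$. By \eqref{eq:fn},
\begin{equation}
I(W;X,Y)\geq C(S,T)+I(W;X,Y|S,T),
\label{eq:gap}
\end{equation}
so $C(X,Y)\geq C(S,T)$.

Now generate $W$ from $(S,T)$ by a channel $P_{W|S,T}$ that attains $C(S,T)$. The left side of \eqref{eq:b} is zero, so $\delta=0$ and $I(X;Y|W)=I(S;T|W)=0$. Thus $W$ is feasible in \eqref{eq:wyner}, with cost $I(W;X,Y)=I(W;S,T)=C(S,T)$.

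Hence $C(X,Y)=C(S,T)$, and \eqref{eq:gap} forces $I(W;X,Y|S,T)=0$ for every minimizer.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:gk}}
Let $Z=f(X)=g(Y)$ be a common variable. Since $I(Z;Y|X)=0$, \eqref{eq:a} gives $H(Z|T)=I(Z;Y|T)=0$. By symmetry, $H(Z|S)=0$, so $Z$ is a common variable of $(S,T)$. Every common variable of $(S,T)$ is also one of $(X,Y)$, and therefore $\cgk(X,Y)=\cgk(S,T)$.

For the formula, put $F\defeq(f_0^*(X),\dots,f_k^*(X))$. Label the values of $Z$ by distinct real numbers, and let $a_i\defeq\E[Zf_i^*(X)]$ and $b_i\defeq\E[Zg_i^*(Y)]$. As $P_{Y|X}=rP_Y$, \eqref{eq:md} gives
\[
Z=\E[g(Y)|X]=\sum_{i=0}^K\sigma_ib_if_i^*(X).
\]
So $a_i=\sigma_ib_i$, and by symmetry $b_i=\sigma_ia_i=\sigma_i^2b_i$. Hence $b_i=0$ for $i>k$, which makes $Z$ a function of $F$ and gives $H(Z)\leq H(F)$.

Finally, \eqref{eq:md} gives $\E[(f_i^*(X)-g_i^*(Y))^2]=2-2\sigma_i$. Thus no $\sigma_i$ exceeds $1$, so for $i\leq k$ we have $\sigma_i=1$ and $f_i^*(X)=g_i^*(Y)$ almost surely. Therefore $F$ is itself a common variable, and $\cgk(X,Y)=H(F)$.\hfill\IEEEQED

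\subsection{Proof of Theorem~\ref{thm:ib}}
Let $U-X-Y$. For $W=U$, the left side of \eqref{eq:a} is zero, so $I(U;T|S)=I(U;Y|T)=0$. Hence the same $U$ is an encoding for $(S,T)$, and by \eqref{eq:fn},
\begin{equation}
\begin{aligned}
I(U;Y)&=I(U;T),\\
I(U;X)&=I(U;S)+I(U;X|S).
\end{aligned}
\label{eq:rate}
\end{equation}
Conversely, any channel $P_{U|S}$ applied to $s(X)$ yields an encoding for $(X,Y)$, for which \eqref{eq:rate} holds with $I(U;X|S)=0$. So each encoding for either pair is matched by an encoding for the other with equal relevance and no larger rate. This proves both equalities.

If $U$ is a minimizer in \eqref{eq:ib}, then \eqref{eq:rate} gives
\[
\lib(X,Y;\beta)\geq\lib(S,T;\beta)+I(U;X|S),
\]
so $U-S-X$. Also $I(U,S;Y|X)=I(U;Y|X)=0$. Together these say that $U-S-X-Y$.\hfill\IEEEQED

\end{document}
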